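# A SHORT PROOF OF THE KUNG–TRAUB EFFICIENCY BOUNDS FOR RATIONAL ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kung and Traub bounded the optimal efficiency of three families of root-finding iterations from both sides: one-point, Hermite interpolatory, and derivative-free. We give a short, self-contained proof of these bounds in their setting, where iterations have no memory and are given by rational formulas. One lemma about differentiating rational functions replaces the three order theorems on which the upper bounds rested. It shows that any such iteration with $n$ evaluations has order at most $2^{n-1}$. This is the rational case of a recent theorem of Colbrook.

## TABLE OF CONTENTS

1. Introduction
2. Basic Concepts
3. A Theorem on Order
4. Efficiency of One-Point Iteration
5. Efficiency of Multipoint Iteration
6. The Efficiency Conjecture
7. Two Examples

## 1. INTRODUCTION

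The main result of Kung and Traub [73] consists of lower and upper bounds on the optimal efficiency of three families of rational iterations without memory (their Theorems 4.2, 5.5 and 5.6). We prove all three in full, two of them in a sharper form.

The original proofs quote most of what they need from Traub [64] and Kung and Traub [74]. The upper bounds use a different order theorem for each family. The lower bounds use the orders and costs of three sequences of iterations, and power series reversion by the Fast Fourier Transform.

The closest later work is Colbrook [26], who proves the conjectured order bound $2^{n-1}$ for arbitrary deterministic rules. His results contain all three order theorems. His proof localizes the zeros of Wronskians by compactness, runs an adversary through shrinking balls of perturbations, and builds an entire counterexample by a diagonal construction. Castro Marín [26] gives a proof of similar design for evaluations of $f$ and $f'$. Earlier, Woźniakowski [76] had treated Hermitian information, and Kung and Traub [76] had treated rational iterations with two evaluations.

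We run the iteration on a polynomial with indeterminate coefficients and differentiate. A one-line recursion produces a derivation which annihilates everything the iteration computes, and which sends the zero $\alpha$ to exactly $(\alpha-x)^{2^{n-1}}$. The order bound follows from this identity, with no Wronskians, adversary, or limiting construction. The argument uses rationality, which is assumption (3.3) of Kung and Traub [73], and it does not recover Colbrook's theorem for arbitrary rules. Beyond calculus, the paper uses only Newton's interpolation formula and the elementary properties of divided differences.

Several ideas are borrowed. Moving the zero while preserving the data goes back to Brent, Winograd and Wolfe [73] and Woźniakowski [76]. Colbrook also uses a polynomial of degree at most $m$ annihilated by the first $m$ evaluations, and obtains each exponent as the sum of the earlier ones. Our derivations are logarithmic vector fields in the sense of Saito [80]. Our recursion imitates the classical factorization of a differential operator into first-order factors (see Pólya [1922]). The iterations used for the lower bounds are all known. Our contribution is Lemma 3.1 and its use.

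Section 2 fixes the model and Section 3 proves the order bound. The efficiency theorems are derived in Sections 4 and 5. Section 6 discusses the efficiency conjecture of Kung and Traub, and Section 7 illustrates the lemma.

## 2. BASIC CONCEPTS

Let $D$ be the set of real analytic functions $f$, each given on an open interval about a simple zero $\alpha$. An *iteration* $\varphi$ with $v(\varphi)=n$ evaluations has the form

$$
(2.1)\qquad z_0=x,\qquad y_j=f^{(k_j)}(z_j),\qquad z_{j+1}=u_{j+1}(x,y_0,\dots,y_j)\quad(0\le j<n),
$$

with $\varphi(f)(x)=z_n$. The integers $k_j\ge0$ and the real rational functions $u_j$ do not depend on $f$. A point is listed once for each evaluation made there.

We make the usual conventions explicit. Only required evaluations are counted: none is repeated, each $y_i$ occurs in some $u_j$, and for some $f$ and $x$ the recursion runs to its end without division by zero. If a point $z_j$ equals $\alpha$, the step may stop there. Since $f$ may be given on an arbitrarily small interval, the $z_j$ must tend to $\alpha$ with $x$. In particular, no $u_j$ is a constant or one of the $y_i$.

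The *order* $p(\varphi)$ is the number $p$ for which

$$
\lim_{x\to\alpha}\frac{\varphi(f)(x)-\alpha}{(x-\alpha)^p}
$$

exists and is finite for every $f\in D$, and is nonzero for some $f$. Only iterations with $p>1$ are considered.

Let $c(f^{(i)})$ be the cost of one evaluation of $f^{(i)}$, and put $c_f=\min_i c(f^{(i)})$. The *combinatory cost* $a(\varphi)$ is the least number of arithmetic operations needed to compute $u_1,\dots,u_n$ in turn. With logarithms to base 2, the *efficiency* is

$$
e(\varphi,f)=\frac{\log p(\varphi)}{\sum_{j<n}c(f^{(k_j)})+a(\varphi)} .
$$

For a given family, $E_n(f)$ is the supremum of $e(\varphi,f)$ over members with $n$ evaluations, and $E(f)=\sup_nE_n(f)$. Theorem 3.1 will show that there are no members with $n=1$. We set $E_1(f)=0$ and state the efficiency bounds for $n\ge2$.

The three families are as follows.

1. *One-point iterations* have $z_0=\dots=z_{n-1}$.
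2. *Hermite interpolatory iterations* evaluate consecutive derivatives $f,f',\dots$ at each point. Each new point is the value at $0$ of the polynomial which interpolates $f^{-1}$ to the data so far. When only $f(x)$ is known, a starting step $x+\beta f(x)$ is used instead.
3. *Derivative-free iterations* have all $k_j=0$.

In each family,

$$
(2.2)\qquad a(\varphi)\ge n-1 .
$$

In the third, each of the distinct points $z_1,\dots,z_{n-1}$ is the result of an operation. For the other two, join each operation to its nonconstant operands. The $n$ values $y_i$ end in one connected component: in the first family they all enter $u_n$, and in the second every $u_j$ is $x$ plus a function of the $y_i$, so it is connected to $x$. An operation merges at most two components, which gives (2.2). Thus in all three families

$$
(2.3)\qquad e(\varphi,f)\le\frac{\log p(\varphi)}{nc_f+n-1}.
$$

## 3. A THEOREM ON ORDER

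Let $x,\varepsilon,b_1,\dots,b_N$ be indeterminates, let $K$ be the field of real rational functions in them, and put

$$
\alpha=x+\varepsilon,\qquad f(t)=\sum_{i=1}^N b_i(t-\alpha)^i .
$$

By Hermite interpolation, the data of one complete run of (2.1) are matched by some polynomial with a real zero. Take $N$ at least its degree, and at least $n$. Then no divisor in (2.1) vanishes identically for our $f$, so all $z_j$ and $y_j$ are elements of $K$. For $g\in K[t]$ write $L_jg=g^{(k_j)}(z_j)$, so that $y_j=L_jf$.

Each nonzero $h\in K$ has the form $\varepsilon^qA/B$, where $A$ and $B$ are polynomials not divisible by $\varepsilon$. Write $\operatorname{ord}h=q$. The elements with $q\ge0$, together with $0$, form a ring $R$. A *variation* is an operator

$$
\partial=\theta\,\varepsilon\frac{\partial}{\partial\varepsilon}+\sum_{i=1}^N\theta_i\frac{\partial}{\partial b_i},\qquad \theta,\theta_i\in R .
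$$

It annihilates $x$, and it acts on $K[t]$ with $t$ held fixed. We need three facts.

**(3.1)** *For every $h\in K$, $\partial h\in hR$.*

Indeed, for $h\neq0$ we have $\partial h/h=q\theta+\partial A/A-\partial B/B\in R$.

**(3.2)** *If $\partial z_j=0$, then $\partial(L_jg)=L_j(\partial g)$.*

This is the chain rule.

**(3.3)** *If $g\in R[t]$, $\deg g\le N$ and $g(\alpha)\in\varepsilon R$, then some variation has $\partial\alpha=g(\alpha)$ and $\partial f=-b_1g$.*

Indeed, $\partial\alpha=\theta\varepsilon$ and $\partial f=\sum\theta_i(t-\alpha)^i-\theta\varepsilon f'(t)$. Take $\theta=g(\alpha)/\varepsilon$. Take for the $\theta_i$ the Taylor coefficients at $\alpha$ of $g(\alpha)f'(t)-b_1g(t)$, which vanishes at $t=\alpha$.

**Lemma 3.1.** *Let $1\le m\le n$. Suppose that for each $j<m$ the variation $\partial_j$ annihilates $z_0,\dots,z_j$. Then some variation $\partial_m$ annihilates $z_0,\dots,z_m$ and satisfies*

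$$
\partial_m\alpha=(\partial_0\alpha)(\partial_1\alpha)\cdots(\partial_{m-1}\alpha).
$$

**Proof.** Define

$$
(3.4)\qquad g_0=\frac{(\alpha-t)^m}{m!},\qquad g_{j+1}=(\partial_j-\mu_j)\,g_j\quad(0\le j<m),
$$

where $\mu_j\in R$ is chosen by (3.1) so that $(\partial_j-\mu_j)L_jg_j=0$. Again by (3.1), every $g_j$ lies in $R[t]$. Its degree is at most $m$.

For $i\le j$, (3.2) gives $L_ig_{j+1}=(\partial_j-\mu_j)L_ig_j$. This vanishes for $i=j$ by the choice of $\mu_j$, and for $i<j$ by induction. Hence $L_ig_m=0$ for all $i<m$.

For $h\in K$ and $s\ge1$, the operator $\partial_j-\mu_j$ sends $h(\alpha-t)^s$ to $sh(\partial_j\alpha)(\alpha-t)^{s-1}$ plus a multiple of $(\alpha-t)^s$. A term of $g_m$ survives at $t=\alpha$ only if all $m$ steps lowered the exponent. Hence

$$
g_m(\alpha)=(\partial_0\alpha)\cdots(\partial_{m-1}\alpha)\in\varepsilon R .
$$

Let $\partial_m$ be the variation given by (3.3) for $g_m$. It has the required value on $\alpha$, and it annihilates $z_0=x$. Suppose it annihilates $z_0,\dots,z_j$, where $j<m$. By (3.2), $\partial_my_i=-b_1L_ig_m=0$ for $i\le j$. Therefore it also annihilates $z_{j+1}=u_{j+1}(x,y_0,\dots,y_j)$. ∎

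Start with $\partial_0=\varepsilon\,\partial/\partial\varepsilon$ and apply the lemma for $m=1,\dots,n$. The values $\partial_0\alpha,\partial_1\alpha,\partial_2\alpha,\dots$ are $\varepsilon,\varepsilon,\varepsilon^2,\varepsilon^4,\dots$. Thus

$$
(3.5)\qquad \partial_n(\alpha-z_j)=\varepsilon^{P}\qquad(0\le j\le n),
$$

with $P=2^{n-1}$. For a one-point iteration, $\partial_0$ already annihilates $z_0,\dots,z_{n-1}$. We may then take $\partial_0=\dots=\partial_{n-1}$, and a single application of the lemma gives (3.5) with $P=n$. By (3.5) and (3.1), no $\alpha-z_j$ is zero, and

$$
\operatorname{ord}(\alpha-z_n)\le P .
$$

It remains to substitute numbers. Write each $\alpha-z_j$, and each divisor in (2.1), as $\varepsilon^qA/B$. Regard $A$ and $B$ as polynomials in $\alpha,\varepsilon,b_1,\dots,b_N$. Choose real $\alpha,b_1,\dots,b_N$, with $b_1\ne0$, so that none of these finitely many polynomials vanishes at $\varepsilon=0$. This fixes one $f\in D$. For all $x\ne\alpha$ near $\alpha$ the recursion runs to its end, and

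$$
|\varphi(f)(x)-\alpha|\sim C|x-\alpha|^{q},\qquad C>0,\quad q\le P .
$$

We have proved

**Theorem 3.1.** *A rational iteration (2.1) with $n$ evaluations has $p(\varphi)\le2^{n-1}$. If it is a one-point iteration, then $p(\varphi)\le n$.*

## 4. EFFICIENCY OF ONE-POINT ITERATION

For the lower bound we use the classical Schröder–König iteration (see Householder [70]). It needs the reciprocal of a power series rather than its reversion. Let $f_k$ and $w_k$ be the Taylor coefficients of $f$ and $1/f$ at $x$, and put

$$
\kappa_n(f)(x)=x+\frac{w_{n-2}}{w_{n-1}},\qquad w_0=\frac1{f_0},\qquad w_k=-\frac{f_1w_{k-1}+\dots+f_kw_0}{f_0}.
$$

This uses $f(x),\dots,f^{(n-1)}(x)$. Forming the $f_k$ takes $n-2$ operations, $w_k$ takes at most $2k+1$, and the last step takes two. Hence $a(\kappa_n)\le n^2+n$.

Write $1/f(t)=A/(\alpha-t)+h(t)$, where $A\ne0$ and $h$ is analytic near $\alpha$. Let $\varepsilon=\alpha-x$, and let $h_k$ be the Taylor coefficients of $h$ at $x$. Then $w_k=A\varepsilon^{-k-1}+h_k$, so

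$$
\kappa_n(f)(x)-\alpha=\varepsilon^n\,\frac{h_{n-2}-\varepsilon h_{n-1}}{A+\varepsilon^nh_{n-1}} .
$$

The fraction has a finite limit, which is nonzero when $h(t)=e^t$. Thus $p(\kappa_n)=n$. For $n=3$ we obtain Halley's iteration

$$
x-\frac{f}{f'-ff''/(2f')},
$$

which takes six operations.

For the upper bound, (2.3) and Theorem 3.1 give $e(\varphi,f)\le\log n/(nc_f+n-1)$. This decreases for $n\ge3$, because $n/\log n$ and $(n-1)/\log n$ increase there. If $c_f\ge3$, its value at $2$ is below its value at $3$, since $\log3>11/7$ implies $(2c_f+1)\log3>3c_f+2$. Together these facts give

**Theorem 4.1.** *For rational one-point iterations and $n\ge2$,*

$$
\frac{\log n}{\sum_{i<n}c(f^{(i)})+n^2+n}\le E_n(f)\le\frac{\log n}{nc_f+n-1}.
$$

*If $c_f\ge3$, then*

$$
\frac{\log3}{c(f)+c(f')+c(f'')+6}\le E(f)\le\frac{\log3}{3c_f+2}.
$$

**Remark 4.1.** This contains Theorem 4.2 of Kung and Traub [73]. That theorem has $\rho n^2\log n$ in place of $n^2+n$, has $7$ in place of $6$, and assumes $c_f>4$.

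## 5. EFFICIENCY OF MULTIPOINT ITERATION

We treat the iterations $\Psi_n$ and $\omega_n$ of Kung and Traub [74] together. Let $F$ be the local inverse of $f$, so that $F(0)=\alpha$. Put $z_0=x$, and

$$
z_1=x+f(x)\ \text{ for }\Psi_n,\qquad z_1=x\ \text{ for }\omega_n .
$$

Write $t_j=f(z_j)$. For $2\le j\le n$, let $z_j$ be the value at $0$ of the polynomial of degree less than $j$ which interpolates $F$ at $t_0,\dots,t_{j-1}$. The double node of $\omega_n$ uses the divided difference $F[t_0,t_1]=1/f'(x)$. Both iterations are Hermite interpolatory. Their evaluation cost is $(n-1)c(f)+d$, where $d=c(f)$ for $\Psi_n$ and $d=c(f')$ for $\omega_n$.

The remainder in Newton's interpolation formula is

$$
(5.1)\qquad \alpha-z_j=(-1)^jF[t_0,\dots,t_{j-1},0]\;t_0\cdots t_{j-1}\qquad(j\ge2),
$$

and the divided difference tends to $F^{(j)}(0)/j!$ as the nodes tend to $0$.

Let $x\neq\alpha$ be near $\alpha$. Until a node vanishes, (5.1) shows that each $t_j$ with $j\ge2$ is smaller in modulus than all earlier nodes. Also $t_1\ne t_0$ for $\Psi_n$, since $f$ is locally one-to-one. So no division by zero occurs. If a node vanishes, the step returns $\alpha$, and (5.1) remains true with all later points equal to $\alpha$.

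The ratios $t_0/(x-\alpha)$ and $t_1/(x-\alpha)$ have finite limits. By (5.1) and induction, so do $(z_j-\alpha)/(x-\alpha)^{2^{j-1}}$ and $t_j/(x-\alpha)^{2^{j-1}}$. All these limits are nonzero when $F(y)=e^y-1$. Hence both iterations have order $2^{n-1}$.

The table of divided differences takes at most $3\binom n2$ operations. The points $z_1$ and $z_2=z_0-F[t_0,t_1]t_0$ together take at most three. Each later point

$$
z_{j+1}=z_j+(-1)^jF[t_0,\dots,t_j]\;t_0\cdots t_{j-1}
$$

takes three more, if the running product is kept. Both combinatory costs are therefore at most

$$
r(n)=\tfrac32(n-1)(n+2).
$$

For either iteration it follows that

$$
(5.2)\qquad \frac1{e(\varphi,f)}\le\frac{(n-1)c(f)+d+r(n)}{n-1}=c(f)+\frac d{n-1}+\frac32(n+2).
$$

If $d\ge1$, the choice $n=1+\lceil\sqrt d\,\rceil$ gives

$$
(5.3)\qquad \frac1{e(\varphi,f)}\le c(f)+\tfrac52\sqrt d+6\le c(f)+9\sqrt d .
$$

Lower bounds now come from (5.2), (5.3) and the inequality $1/(1+s)\ge1-s$ for $s\ge0$. Upper bounds come from (2.3) and Theorem 3.1. We obtain

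**Theorem 5.1.** *For rational Hermite interpolatory iterations and $n\ge2$,*

$$
\max\left(\frac{n-1}{nc(f)+r(n)},\ \frac{n-1}{(n-1)c(f)+c(f')+r(n)}\right)\le E_n(f)\le\frac{n-1}{nc_f+n-1}.
$$

*If $c_f\ge1$, then*

$$
\max\left(\frac1{c(f)}\left[1-\frac9{\sqrt{c(f)}}\right],\ \frac1{c(f)+9\sqrt{c(f')}}\right)\le E(f)\le\frac1{c_f+1}.
$$

A derivative-free iteration has evaluation cost $nc(f)$, so (2.3) holds for it with $c(f)$ in place of $c_f$. Since $\Psi_n$ is derivative-free, we also obtain

**Theorem 5.2.** *For rational derivative-free iterations and $n\ge2$,*

$$
\frac{n-1}{nc(f)+r(n)}\le E_n(f)\le\frac{n-1}{nc(f)+n-1}.
$$

*If $c(f)\ge1$, then*

$$
\frac1{c(f)}\left[1-\frac9{\sqrt{c(f)}}\right]\le E(f)\le\frac1{c(f)+1}.
$$

**Remark 5.1.** Theorem 5.1 is Theorem 5.5 of Kung and Traub [73], with the explicit constants $\zeta=-9$ and $\eta=9$. Their statement allows any quadratic upper bounds for $a(\Psi_n)$ and $a(\omega_n)$, and any such bounds may replace $r(n)$ in the first inequality of (5.2). Theorem 5.2 sharpens their Theorem 5.6, whose upper bounds are $n/(nc(f)+n-1)$ and $1/c(f)$.

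**Remark 5.2.** For the Hermite interpolatory family alone, the order bound can also be read from the remainder (5.1), essentially as in Kung and Traub [74]. That argument depends on how the points are formed, and does not apply to the other two families.

## 6. THE EFFICIENCY CONJECTURE

Theorem 3.1 places no restriction on which derivatives are evaluated. Every rational iteration with $n$ evaluations therefore satisfies

$$
e(\varphi,f)\le\frac{n-1}{nc_f+a(\varphi)} .
$$

This yields

**Corollary 6.1.** *For any family of rational iterations satisfying $a(\varphi)\ge v(\varphi)-1$, and for $n\ge2$,*

$$
E_n(f)\le\frac{n-1}{nc_f+n-1},\qquad E(f)\le\frac1{c_f+1}.
$$

These are the inequalities of Conjecture 6.1 in Kung and Traub [73]. The corollary also follows from Colbrook [26]. Kung and Traub regard the count $a(\varphi)\ge v(\varphi)-1$ as evident for all iterations. The argument of Section 2 proves it for the three families and whenever every $u_j$ depends on $x$, and we claim it only in those cases. Without it, $E(f)\le1/c_f$ still holds for all rational iterations when $c_f>0$.

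## 7. TWO EXAMPLES

**Example 7.1.** Let the evaluations be $f(x)$ and $f'(x)$. Take $m=2$ and $\partial_1=\partial_0$. The recursion (3.4) has $\mu_0=2$ and $\mu_1=1$, and gives

$$
g_0=\tfrac12(\alpha-t)^2,\qquad g_1=(\alpha-t)(t-x),\qquad g_2=(t-x)^2 .
$$

Neither evaluation detects $g_2$, and $g_2(\alpha)=\varepsilon^2$. The exponent is the order of Newton's iteration.

**Example 7.2.** Add a third evaluation $f'(x+\delta)$, where $\delta\ne0$ is a rational function of $x$, $f(x)$ and $f'(x)$. For $m=3$ the recursion produces a cubic annihilated by all three evaluations, with value $\varepsilon^4$ at $\alpha$. These conditions determine it:

$$
g_3=\frac{\varepsilon^2}{\varepsilon-\frac32\delta}\,(t-x)^2\left(t-x-\tfrac32\delta\right).
$$

Since $g_3\in R[t]$, we have $\operatorname{ord}(\varepsilon-\frac32\delta)\le2$. Thus the zero $x+\frac32\delta$, at which nothing is evaluated, approximates $\alpha$ to at most second order. The fourth-order iterations of Jarratt [69] use $\delta=-\frac23f(x)/f'(x)$, which places this zero at the Newton iterate. Colbrook controls such zeros by Wronskians, whereas the proof of Lemma 3.1 never has to locate them.

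## BIBLIOGRAPHY

Brent, Winograd and Wolfe [73] Brent, R., Winograd, S. and Wolfe, P., Optimal Iterative Processes for Root-Finding, Numer. Math. 20 (1973), 327–341.

Castro Marín [26] Castro Marín, R. A., Proof of the Cordero–Torregrosa Conjecture for Methods with Arbitrary Rules and Its Refinement under Paired Function and Jacobian Evaluations, arXiv:2611.08801, 2026.

Colbrook [26] Colbrook, M. J., Adversarial Wronskians: A Proof of the Kung–Traub Conjecture, arXiv:2610.40660, 2026.

Householder [70] Householder, A. S., The Numerical Treatment of a Single Nonlinear Equation, McGraw-Hill, New York, 1970.

Jarratt [69] Jarratt, P., Some Efficient Fourth Order Multipoint Methods for Solving Equations, BIT 9 (1969), 119–124.

Kung and Traub [73] Kung, H. T. and Traub, J. F., Computational Complexity of One-Point and Multipoint Iteration, report, Department of Computer Science, Carnegie-Mellon University, April 1973.

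Kung and Traub [74] Kung, H. T. and Traub, J. F., Optimal Order of One-Point and Multipoint Iteration, J. ACM 21 (1974), 643–651.

Kung and Traub [76] Kung, H. T. and Traub, J. F., Optimal Order and Efficiency for Iterations with Two Evaluations, SIAM J. Numer. Anal. 13, no. 1 (1976).

Pólya [1922] Pólya, G., On the Mean-Value Theorem Corresponding to a Given Linear Homogeneous Differential Equation, Trans. Amer. Math. Soc. 24 (1922), 312–324.

Saito [80] Saito, K., Theory of Logarithmic Differential Forms and Logarithmic Vector Fields, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 27 (1980), 265–291.

Traub [64] Traub, J. F., Iterative Methods for the Solution of Equations, Prentice-Hall, Englewood Cliffs, 1964.

Woźniakowski [76] Woźniakowski, H., Maximal Order of Multipoint Iterations Using n Evaluations, in Analytic Computational Complexity, J. F. Traub (ed.), Academic Press, New York, 1976.
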